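# A Short Proof of Exact Recovery via Preconditioned Multiple Orthogonal Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Tong, Wang and Han states that preconditioned multiple orthogonal least squares (PmOLS), selecting $s$ indices per iteration, recovers all $K$-sparse signals in $\mathbb R^n$ from $m$ Gaussian samples with probability exceeding $1-3n^2e^{-m/[72(2sK-2s+1)^2]}$. We give a short proof from first principles. One rotation reduces the coherence of the preconditioned matrix to a scalar Gaussian integral, and one triangle inequality controls the greedy iterations. The proof uses no singular values, restricted isometry constants or concentration theorems. It improves the constant $72$ to $2$, removes the factor $3$, and avoids a gap in the original argument.

**Index Terms:** Compressive sensing, preconditioning, mutual coherence, random projection, multiple orthogonal least squares (mOLS).

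## I. Introduction

### A. Ghost Imaging via Sparsity Constraint

In ghost imaging via sparsity constraint (GISC), an object $x\in\mathbb R^n$ with at most $K$ nonzero entries is reconstructed from detector readings $y_0=\Psi x$, where $\Psi\in\mathbb R^{m\times n}$ and $m<n$. Tong, Wang and Han [1] designed the PmOLS algorithm for this task. For Gaussian $\Psi$, their main result [1, Theorem 3] guarantees exact recovery of all such objects with probability exceeding

$$1-3n^2e^{-m/[72(2sK-2s+1)^2]}. \tag{1}$$

Their analysis has a probabilistic part, on preconditioning, and a deterministic part, on reconstruction. We simplify both.

### B. Preconditioning

Pseudo-inverse preconditioning (PIP) replaces $\Psi$ and $y_0$ by

$$\Phi:=P\Psi,\qquad y:=Py_0,\qquad\text{where } P:=\Psi^T(\Psi\Psi^T)^{-1}. \tag{2}$$

In [1], the coherence of $\Phi$ is compared with that of $\Psi$ through a generalized Wielandt inequality and estimates of extreme singular values.

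We use only that $\Phi$ is an orthogonal projector with a rotation-invariant distribution. Jia and Rohe [2] exploited the same invariance for the preconditioned Lasso, by showing that the diagonal and off-diagonal Gram entries concentrate. We instead treat each normalized correlation as a single random variable and read off its distribution. Exchanging a random subspace for a random vector is a standard device; see Dasgupta and Gupta [3]. A related conditioning, which produces a planar Gaussian with one reduced variance, appears in Choromanski, Rowland and Weller [4].

### C. Reconstruction Methods

The mOLS algorithm, and the induction showing that each iteration finds a new support index, come from Wang and Li [5]. For $s=1$ it is orthogonal least squares (OLS). In that case, the coherence condition $\mu<1/(2K-1)$ follows from Tropp [6] and Soussen *et al.* [7]. Herzet *et al.* [8] refined it through the coherence of projected dictionaries. For orthogonal matching pursuit, Wang and Shim [9] gave a simple proof that views the residual as a new measurement of a sparse vector. We borrow this viewpoint.

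The additional difficulty in mOLS is that its selection rule divides by the lengths of projected columns. Our simplification is to treat the residual and the projected columns alike. Each is a short linear combination of columns, and each is orthogonal to the columns already selected. The classical diagonal dominance inequality underlying [6] therefore handles both. The same inequality shows that the final estimate is exact.

### D. Organization

Section II fixes notation and proves two elementary lemmas. Section III states the guarantees, Section IV compares the argument with earlier ones, and Section V concludes. The appendices prove the theorems. No cited result is used in any proof.

---

**Algorithm 1: PmOLS [1]**

*Input:* $\Psi$, $y_0$, sparsity $K$, and an integer $1\le s\le\min\{K,m/K\}$.

1. Form $\Phi$ and $y$ by (2). Set $k=0$, $S^0=\emptyset$, $x^0=0$ and $r^0=y$.
2. While $r^k\ne0$ and $k<\min\{K,m/K\}$:
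   - Form $S^{k+1}$ by adding to $S^k$ the $s$ indices $j\notin S^k$ with the smallest values of $\|\mathcal P^\perp_{S^k\cup\{j\}}y\|_2$.
   - Let $x^{k+1}$ minimize $\|y-\Phi u\|_2$ over vectors $u$ supported in $S^{k+1}$.
   - Set $r^{k+1}=y-\Phi x^{k+1}$ and increase $k$ by one.
3. Let $\hat T$ index the $K$ entries of $x^k$ of largest magnitude. Return the least squares estimate $\hat x$ supported in $\hat T$.

---

Ties are broken arbitrarily. The residual tolerance of [1] is set to zero, as exact recovery of arbitrarily small signals requires.

## II. Preliminaries

### A. Notations and Definitions

We write $T$ for the support of $x$, $e_i$ for the standard basis vectors, and $\phi_i=\Phi e_i$ for the columns of $\Phi$. The operator $\mathcal P_S^\perp$ projects onto the orthogonal complement of $\operatorname{span}\{\phi_i:i\in S\}$.

**Definition 1** (Mutual coherence). For nonzero vectors $u,v$, and a matrix $\Phi$ with nonzero columns, put

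$$\rho(u,v):=\frac{|\langle u,v\rangle|}{\|u\|_2\|v\|_2},\qquad \mu=\mu(\Phi):=\max_{i\ne j}\rho(\phi_i,\phi_j).$$

### B. Lemmas

**Lemma 1** (Gaussian ratio). *Let $\xi\in\mathbb R^m$ have independent centered Gaussian entries, the first with variance at most one and the others with variance one. For $0<\eta\le1$,*

$$\Pr\{|\xi_1|\ge\eta\|\xi\|_2\}\le e^{-(m-1)\eta^2/2}.$$

*Proof:* Let $\eta<1$ and $\lambda=\eta^2/(1-\eta^2)$. The event is $\xi_1^2\ge\lambda\sum_{l\ge2}\xi_l^2$, so it suffices to treat $\operatorname{Var}\xi_1=1$. Then, for $a\ge0$,

$$\Pr\{|\xi_1|\ge a\}=\sqrt{2/\pi}\int_0^\infty e^{-(a+u)^2/2}\,du\le e^{-a^2/2}.$$

Conditioning on $\xi_2,\dots,\xi_m$ therefore bounds the required probability by

$$\prod_{l=2}^m\mathbb E\,e^{-\lambda\xi_l^2/2}=(1+\lambda)^{-(m-1)/2}=(1-\eta^2)^{(m-1)/2}\le e^{-(m-1)\eta^2/2}.$$

The case $\eta=1$ follows by letting $\eta\uparrow1$. ∎

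**Lemma 2** (Diagonal dominance). *If $\Phi$ has unit columns and $z$ is supported in $A$, then*

$$\sum_{i\in A}|\langle\phi_i,\Phi z\rangle|\ge\big(1-(|A|-1)\mu\big)\|z\|_1 .$$

*Proof:* Sum the inequality $|\langle\phi_i,\Phi z\rangle|\ge|z_i|-\mu(\|z\|_1-|z_i|)$ over $i\in A$. ∎

## III. The PmOLS Algorithm

### A. The PIP Method

The first theorem bounds the coherence after preconditioning, at every sampling rate.

**Theorem 1.** *Let $m<n$, and let $\Psi\in\mathbb R^{m\times n}$ have i.i.d. $\mathcal N(0,1/m)$ entries. For $0<\eta\le1$,*

$$\Pr\{\mu(P\Psi)\ge\eta\}<n^2e^{-m\eta^2/2}.$$

*Proof:* See Appendix A.

The corresponding bound in [1, Theorem 1] is $3n^2e^{-m\eta^2/72}$.

### B. The mOLS Algorithm

By mOLS we mean Algorithm 1 run directly on a given pair $(\Phi,y)$, with iteration limit $K$. Its selection rule has a well-known equivalent form [5], [10]. Write $S=S^k$ and $r=r^k=\mathcal P_S^\perp y$. Adding an index $j$ enlarges the selected span by the orthogonal direction $v_j:=\mathcal P_S^\perp\phi_j$, and $\langle v_j,r\rangle=\langle\phi_j,r\rangle$. Hence, if $v_j\neq0$,

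$$\|\mathcal P^\perp_{S\cup\{j\}}y\|_2^2=\|r\|_2^2-q_j^2,\qquad q_j:=\frac{|\langle\phi_j,r\rangle|}{\|v_j\|_2}. \tag{3}$$

Thus mOLS selects the $s$ indices with the largest scores $q_j$.

**Theorem 2.** *Let $1\le s\le K$ and $sK\le n$. Suppose that $\Phi$ has $n$ columns, all nonzero, and that*

$$\mu(\Phi)<\frac1{2sK-2s+1}. \tag{4}$$

*Then mOLS recovers every $K$-sparse $x$ from $y=\Phi x$.*

*Proof:* See Appendix B.

Condition (4) is exactly that of [1, Theorem 2].

### C. Exact Recovery via PmOLS

The two results combine to give the main theorem.

**Theorem 3.** *Let $m<n$, let $\Psi\in\mathbb R^{m\times n}$ have i.i.d. $\mathcal N(0,1/m)$ entries, and let $1\le s\le\min\{K,m/K\}$. With probability exceeding*

$$1-n^2e^{-m/[2(2sK-2s+1)^2]}, \tag{5}$$

*PmOLS recovers all $K$-sparse vectors $x$ from $y=P\Psi x$.*

*Proof:* See Appendix C.

Since (5) is larger than (1) for all parameter values, this contains [1, Theorem 3]. In particular, $m\ge2(2sK-2s+1)^2\log(n^2/\epsilon)$ samples keep the failure probability below $\epsilon$.

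## IV. Discussion

### A. Comparison of Proofs

The proof in [1] draws on seven lemmas. They include singular value concentration, a Gaussian coherence bound, the generalized Wielandt inequality, consequences of restricted isometry, and a sharp estimate for projected columns. Lemmas 1 and 2 above replace all seven.

One could also assemble a proof from other literature.

- For the probabilistic part, one would apply norm concentration for random projections [3] to $e_i$ and $e_i\pm e_j$, polarize, and divide the resulting estimates. Appendix A needs no norm concentration, because it never separates the numerator of $\rho$ from its denominator.
- For the deterministic part, one would adapt [8] to allow incorrect selections. That argument chains the partial exact recovery condition of [7], a coherence bound for normalized projected dictionaries, and the pseudo-inverse estimate of [6]. Appendix B needs only Lemma 2.

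The route through [8] is finer at later iterations, and we do not claim that (4) is optimal for $s\ge2$. Lower bounds on projected columns similar to (8) below are also known [11]. Here that bound requires no separate lemma.

### B. Why Not Use Singular Values?

Appendix C of [1] starts from $\mu(P\Psi)\le\mu(\Psi)+\nu_m$, where $\nu_m=(\sigma_1^2-\sigma_m^2)/(\sigma_1^2+\sigma_m^2)$ and $\sigma_1,\sigma_m$ are the extreme singular values of $\Psi$. It then asserts that $\nu_m\le\eta/2$ with high probability. That step squares the lower bound $\sigma_m\ge\sqrt{n/m}-1-\varepsilon$, whose right-hand side is negative for the chosen $\varepsilon$.

The assertion fails in general. For $n=2m\to\infty$, the extreme singular values tend to $\sqrt2\pm1$ [12], so $\nu_m\to2\sqrt2/3>1/2$. Our proof shows that Theorems 1 and 3 of [1] are nevertheless true.

### C. Why Does PIP Help?

Let $m\ge2$ and $\rho=\rho(\phi_i,\phi_j)$ with $i\ne j$. Equation (6) below gives the exact law

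$$\frac{\rho^2}{1-\rho^2}\ \overset{d}{=}\ \big(1-\|\phi_1\|_2^2\big)\,\frac{Z_1^2}{Z_2^2+\dots+Z_m^2},$$

where the $Z_l$ are i.i.d. standard Gaussians independent of $\Psi$. Two columns of $\Psi$ obey the same formula without the first factor. That factor lies in $[0,1]$ and has mean $1-m/n$, since $\sum_i\|\phi_i\|_2^2=m$. So PIP makes each pairwise correlation stochastically smaller. This is consistent with the simulations in [1], where the gain grows with the sampling rate.

## V. Conclusion

The recovery guarantee for PmOLS follows from rotation invariance, a Gaussian integral and the triangle inequality. The resulting proof covers all $m<n$, holds uniformly over $K$-sparse signals, and improves the exponent in the failure probability by a factor of $36$.

## Appendix A: Proof of Theorem 1

Almost surely $\Psi$ has rank $m$, and $\Phi$ is the orthogonal projector onto its row space. For each fixed $u\ne0$, almost surely $\Phi u\neq0$, because $\Psi\Phi u=\Psi u$. For each fixed orthogonal matrix $Q$, the matrix $\Psi Q$ has the law of $\Psi$, so $Q^T\Phi Q$ has the law of $\Phi$.

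Fix $i\ne j$. Given a nonzero $g\perp e_1$, choose $Q$ with $Qe_i=e_1$ and $Qe_j=g/\|g\|_2$. Then

$$\rho(\phi_i,\phi_j)\overset d=\rho(\phi_1,\Phi g).$$

Since this holds for every such $g$, it also holds for a random $g\sim\mathcal N(0,I-e_1e_1^T)$ independent of $\Phi$.

Now condition on $\Phi$. Let the columns of $W=[w_1,\dots,w_m]$ be an orthonormal basis of its range, with $w_1=\phi_1/\|\phi_1\|_2$. The coordinates of $\Phi g$ in this basis are $\xi:=W^Tg$. Moreover,

$$W^Te_1=W^T\phi_1=(\|\phi_1\|_2,0,\dots,0)^T.$$

Computing the covariance $W^T(I-e_1e_1^T)W$ of $\xi$, we obtain

$$\rho(\phi_1,\Phi g)=\frac{|\xi_1|}{\|\xi\|_2},\qquad \xi\sim\mathcal N\big(0,\operatorname{diag}(1-\|\phi_1\|_2^2,1,\dots,1)\big). \tag{6}$$

Apply Lemma 1, average over $\Phi$, and take a union bound over the pairs $\{i,j\}$. Since $\sqrt e<2$,

$$\Pr\{\mu(\Phi)\ge\eta\}\le\binom n2e^{-(m-1)\eta^2/2}<n^2e^{-m\eta^2/2}.\qquad∎$$

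## Appendix B: Proof of Theorem 2

Put $N:=s(K-1)+1$, so that (4) reads $(2N-1)\mu<1$.

### A. Each Iteration Finds a New Support Index

Rescaling the columns of $\Phi$, and inversely the entries of $x$, changes none of $y$, $T$, $\mu$, $S^k$ and $r^k$. In this part we may therefore assume unit columns.

We show by induction that $|T\setminus S^k|\le K-k$. This is clear for $k=0$. Suppose it holds for some $k<K$ with $r:=r^k\ne0$. Write $S=S^k$ and $t=|T\setminus S|$. Then $t\ge1$, since $r\neq0$, and

$$|T\cup S|=t+|S|\le K-k+sk\le N.$$

The residual is $r=\Phi z$, where $z=x-x^k\ne0$ is supported in $T\cup S$. It is orthogonal to the columns indexed by $S$, so Lemma 2 gives

$$\sum_{i\in T\setminus S}|\langle\phi_i,r\rangle|\ge\big(1-(N-1)\mu\big)\|z\|_1>N\mu\|z\|_1. \tag{7}$$

For $j\notin S$, the projected column is $v_j=\Phi u$, where $u$ is supported in $S\cup\{j\}$ and $u_j=1$. It too is orthogonal to the columns indexed by $S$. Since $1-|S|\mu\ge1-|S|/N\ge t/N$, Lemma 2 gives

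$$1\ge\|v_j\|_2\ge\|v_j\|_2^2=\langle\phi_j,v_j\rangle\ge(1-|S|\mu)\|u\|_1\ge\frac tN. \tag{8}$$

Finally, every $j\notin T\cup S$ satisfies $|\langle\phi_j,r\rangle|\le\mu\|z\|_1$, because $z_j=0$. For such $j$, (7) and (8) yield

$$q_j\le\frac Nt\,\mu\|z\|_1<\frac1t\sum_{i\in T\setminus S}|\langle\phi_i,r\rangle|\le\max_{i\in T\setminus S}q_i .$$

The largest score in (3) is thus attained only in $T\setminus S$. At least one index of $T\setminus S$ is selected, which completes the induction.

### B. The Output Is Exact

We return to the original scaling. By Lemma 2 and $(2N-1)\mu<1$, any $2N$ or fewer columns are linearly independent, a property that scaling does not affect.

Suppose the loop stops at step $k$. Either $r^k=0$, or $k=K$, in which case $T\subseteq S^k$ and again $r^k=0$. Hence $\Phi(x-x^k)=0$. Since $s\le K\le N$, the number of nonzero entries of $x-x^k$ is at most

$$K-k+sk\le sK=N+s-1\le2N.$$

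Therefore $x^k=x$. It follows that $\hat T\supseteq T$, and independence of the $K$ columns indexed by $\hat T$ gives $\hat x=x$. ∎

## Appendix C: Proof of Theorem 3

Let $L=2sK-2s+1$, so that $L\ge K$. If $m<K^2$, then $n^2e^{-m/(2L^2)}>4e^{-1/2}>1$, so (5) is negative and there is nothing to prove.

Otherwise the iteration limit $\min\{K,m/K\}$ equals $K$, and $sK\le m<n$. By Theorem 2, PmOLS recovers all $K$-sparse vectors whenever $\mu(P\Psi)<1/L$. By Theorem 1 with $\eta=1/L$, the probability of this event exceeds (5). ∎
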